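\documentclass[final,3p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\spr}{spr}

\begin{document}

\begin{frontmatter}

\title{A Converse of the Coupled Fixed Point Theorem for Oligopoly Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A system of response functions is a contraction of type one if it has a matrix of Lipschitz constants whose column sums are less than one. This depends on the metrics placed on the production sets, and we ask which markets have the property for \emph{some} choice of complete metrics. We give the answer for single-product $C^1$ duopolies with nonvanishing partial derivatives, and for a corresponding class of oligopolies. Such metrics exist if and only if an explicit number $\kappa$, formed from multipliers of periodic points and an entropy factor, is less than one. In that case $\kappa$ is the infimum of the contraction constants over all complete metrics, whatever topologies they generate, and polynomial changes of the units of output come arbitrarily close to it. This contrasts with the converses of Banach's principle, in which the constant can be prescribed at will. For several products we show that metrics generating the usual topology can be replaced by Finsler metrics. As applications we find the best constant for linear markets and exhibit globally stable duopolies to which the coupled fixed point theorem applies in no complete metrics.
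\end{abstract}

\begin{keyword}
coupled fixed points \sep converse of the contraction principle \sep remetrization \sep response functions \sep duopoly equilibrium
\MSC[2020] 47H10 \sep 54H25 \sep 54E35 \sep 91B54
\end{keyword}

\end{frontmatter}

\section{Introduction}

Once the metric may be chosen freely, Banach's contraction principle covers every map that it possibly could. Bessaga \cite{Be} proved that if each iterate of $T:X\to X$ has exactly one fixed point, then $T$ is a contraction for some complete metric, with any prescribed constant $k\in(0,1)$. Janos \cite{Ja} and Meyers \cite{Me} obtained the same conclusion, with a metric generating the given topology, when the fixed point is globally asymptotically stable. Wong \cite{Wo} treated commuting families, and more recent converses can be found in \cite{DTZ,Kam}.

Dzhabarova, Kabaivanov, Ruseva and Zlatanov \cite{DKRZ} describe a duopoly by response functions $F_i:A_1\times A_2\to A_i$, so that a firm reacts to its own last output as well as to its rival's. They obtain a unique, globally attracting equilibrium for \emph{cyclic contractions of type one}, that is, under the condition
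\begin{equation}\label{eq:source}
\rho(F_1(x,y),F_1(u,v))+\rho(F_2(z,w),F_2(t,s))\le \alpha\rho(x,u)+\beta\rho(y,v)+\gamma\rho(z,t)+\delta\rho(w,s)
\end{equation}
with $k=\max\{\alpha+\gamma,\beta+\delta\}<1$. The constant $k$ governs their error estimates. Matrix conditions of this kind go back to Perov \cite{Pe} and Matkowski \cite{Ma}, and the market model has been developed further in \cite{KZZ,BPZ}.

A market does not come with a metric. It is therefore natural to ask: \emph{which markets satisfy \eqref{eq:source} for some complete metrics on $A_1$ and $A_2$, and how small can $k$ be made?} We have not found this question in the literature. The classical converses do not answer it, since they produce a metric on $A_1\times A_2$ that need not come from metrics on the factors.

Freezing one variable turns the question into that of remetrizing a noncommuting family of maps, so the closest earlier work concerns iterated function systems. Kameyama \cite{Ka} reduced the problem for a finite system on its attractor to the nondegeneracy of a pseudometric defined by chains, and showed that topological contractivity is not sufficient. It is sufficient for weak contractions \cite{BKNNS,MM}. Atkins, Barnsley, Vince and Wilson \cite{ABVW} settled the case of finite affine systems, where norms can be used.

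We answer the question for nonlinear markets. Theorem \ref{th:one} says that, for one product and nonvanishing partial derivatives, suitable complete metrics exist exactly when
$$
\kappa=\sup_{w(p)=p}\Bigg(|w'(p)|\prod_{i,j}\Big(\frac{n_j}{n_{ij}}\Big)^{n_{ij}}\Bigg)^{1/n}<1,
$$
and that $\kappa$ is then the infimum of the constants. Here $w$ is a composition of $n$ response functions with all but one variable frozen, $n_{ij}$ of which map $A_j$ to $A_i$, and $n_j=\sum_i n_{ij}$. As in Bessaga's theorem, the metrics need not be continuous, bounded or measurable. Yet they achieve no more than smooth changes of units do. Theorem \ref{th:several} treats several products. Both theorems hold for any number of firms.

The main point is that dependence on two variables forces a contracting metric to dominate the Euclidean one locally. This resembles the topological rigidity of webs \cite{DJ}. The use of chains and coding maps is in the spirit of \cite{Ka}. The construction in Lemma \ref{lem:build} is that of Rota and Strang \cite{RS}, and in one dimension it is the usual construction of a subaction in ergodic optimization. Lemma \ref{lem:cycles} is an analogue of the Berger--Wang formula \cite{BW}, and its reachable sets are familiar from dynamics with bounded noise \cite{ZH}.

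\section{Preliminaries}

There are $N\ge2$ firms and $d\ge1$ products. The production sets $A_1,\dots,A_N\subset\mathbb R^d$ are convex bodies, that is, compact convex sets with nonempty interior. Outputs of different firms are regarded as different points. Put $A=A_1\times\dots\times A_N$ and let $F=(F_1,\dots,F_N):A\to A$ be the restriction of a $C^1$ map defined near $A$. We write $\partial_jF_i$ for the derivative of $F_i$ with respect to $x_j\in A_j$, and put
$$
E=\{(i,j):\partial_jF_i\not\equiv0\ \text{on}\ A\}.
$$
We assume that for every $j$ there is an $i$ with $(i,j)\in E$; the hypotheses of both theorems imply this. Unless another metric is named, topological terms and diameters refer to the Euclidean norm $|\cdot|$. The symbols $\|Dw\|$ and $\|D^2w\|$ denote suprema over the domain of $w$.

\begin{definition}
The map $F$ is a \emph{contraction of type one} with constant $k\in(0,1)$ for metrics $\rho_i$ on $A_i$ if there are $M_{ij}\ge0$ with $\max_j\sum_iM_{ij}\le k$ and
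\begin{equation}\label{eq:type}
\rho_i(F_i(x),F_i(u))\le\sum_{j}M_{ij}\,\rho_j(x_j,u_j)\qquad(x,u\in A,\ 1\le i\le N).
\end{equation}
\end{definition}

For $N=2$ this is \eqref{eq:source} on all of $A_1\times A_2$, with each firm allowed its own metric: take $(z,w)=(t,s)$ or $(x,y)=(u,v)$ in \eqref{eq:source}. Summing \eqref{eq:type} shows that $F$ is a $k$-contraction for $\rho=\sum_i\rho_i$. Thus, for complete metrics, the iterates $x^{n}=F^n(x^0)$ converge to the unique equilibrium $\xi=F(\xi)$, and $\rho(x^n,\xi)\le\frac{k^n}{1-k}\rho(x^1,x^0)$.

\begin{definition}
For $(i,j)\in E$ and $z\in A$, the \emph{section} of type $(i,j)$ frozen at $z$ is the map
$$
g:A_j\to A_i,\qquad g(x)=F_i(z_1,\dots,z_{j-1},x,z_{j+1},\dots,z_N).
$$
A \emph{word} $w=g_n\cdots g_1$ is a finite composable sequence of sections; the same letter denotes their composition. Its length is $n(w)=n$, the number of its factors of type $(i,j)$ is $n_{ij}(w)$, and $n_j(w)=\sum_in_{ij}(w)$. The identity of $A_j$ is a word of length $0$. A word of positive length from some $A_i$ to itself is \emph{closed}. A \emph{cycle} is a pair $(w,p)$ with $w$ closed and $w(p)=p$.
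\end{definition}

Different factors of a word may be frozen at different, arbitrary points of $A$.

Let $\mathcal P$ be the convex set of matrices $P$ that are positive on $E$, vanish off $E$, and have all column sums equal to $1$. Put $P(w)=\prod_{(i,j)\in E}P_{ij}^{n_{ij}(w)}$. For $k\in(0,1)$ and $P\in\mathcal P$, call $F$ a \emph{$(k,P)$-contraction} if, for all $(i,j)\in E$, every section of type $(i,j)$ is $kP_{ij}$-Lipschitz from $\rho_j$ to $\rho_i$. Then every word $w:A_j\to A_i$ satisfies
\begin{equation}\label{eq:word}
\rho_i(w(x),w(u))\le k^{n(w)}P(w)\,\rho_j(x,u).
\end{equation}
The map $F$ is of type one with constant $k$ if and only if it is a $(k,P)$-contraction for some $P\in\mathcal P$. Indeed, \eqref{eq:type} forces $M_{ij}>0$ on $E$, and we may take $P_{ij}=M_{ij}/\sum_{l:(l,j)\in E}M_{lj}$ there. For the converse, change one coordinate at a time.

We define
$$
\theta_P=\lim_{n\to\infty}\Big(\sup_{n(w)=n}\frac{\|Dw\|}{P(w)}\Big)^{1/n},\qquad \theta(F)=\inf_{P\in\mathcal P}\theta_P.
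$$
The limit exists by submultiplicativity. When $d=1$ we call $|w'(p)|$ the \emph{multiplier} of the cycle $(w,p)$ and put
$$
H(w)=\prod_{n_{ij}(w)>0}\Big(\frac{n_j(w)}{n_{ij}(w)}\Big)^{n_{ij}(w)},\qquad
\kappa(F)=\sup_{(w,p)}\big(|w'(p)|H(w)\big)^{1/n(w)},\qquad
\kappa_P=\sup_{(w,p)}\Big(\frac{|w'(p)|}{P(w)}\Big)^{1/n(w)},
$$
the suprema being over all cycles. For nonnegative numbers $(\nu_{ij})_{(i,j)\in E}$ with $\nu_j=\sum_i\nu_{ij}$, Gibbs' inequality, applied to each column, gives
\begin{equation}\label{eq:gibbs}
\inf_{P\in\mathcal P}\Big(-\sum_{E}\nu_{ij}\log P_{ij}\Big)=\sum_j\nu_j\log\nu_j-\sum_E\nu_{ij}\log\nu_{ij},
\end{equation}
where $0\log0=0$. In particular $1\le H(w)\le1/P(w)$ and $\kappa(F)\le\kappa_P$.

\begin{definition}
The map $F$ is \emph{regular} if $d=1$ and
\begin{enumerate}[\normalfont (R1)]
\item $\partial_jF_i$ has no zero in $A$ for $(i,j)\in E$;
\item for every $i$ there are at least two indices $j$ with $(i,j)\in E$;
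\item the directed graph with arrows $j\to i$, $(i,j)\in E$, is strongly connected.
\end{enumerate}
\end{definition}

A single-product duopoly is regular precisely when none of its four partial derivatives has a zero. All words of a regular map are strictly monotone.

\begin{definition}
The map $F$ is \emph{nondegenerate} if for every $j$ and every $a\in A_j$ there are indices $i$ and $l\ne j$ and a point $z\in A$ with $z_j=a$, such that $\partial_jF_i(z)$ and $\partial_lF_i(z)$ are invertible.
\end{definition}

Three known results will be used.

\begin{lemma}[\cite{Hu}]\label{lem:hutch}
Let $h_1,\dots,h_s$ be contractions of a nonempty complete metric space $(X,\rho)$. There is a continuous map $\pi:\{1,\dots,s\}^{\mathbb N}\to(X,\rho)$ with $\pi(\omega_1,\omega_2,\dots)=h_{\omega_1}(\pi(\omega_2,\omega_3,\dots))$.
\end{lemma}

\begin{lemma}[\cite{Si}]\label{lem:sion}
Let $X$ and $Z$ be convex subsets of Euclidean spaces, with $Z$ compact. If $\Phi:X\times Z\to\mathbb R$ is continuous, convex in the first variable and concave in the second, then $\inf_X\sup_Z\Phi=\sup_Z\inf_X\Phi$.
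\end{lemma}

\begin{lemma}[{\cite[Section 2]{Je}}]\label{lem:erg}
Let $T$ be a continuous self-map of a nonempty compact metric space $\Omega$, let $\psi:\Omega\to\mathbb R$ be continuous, and put $S_n\psi=\sum_{t<n}\psi\circ T^t$. Then $\lim_n\frac1n\max_\Omega S_n\psi=\int\psi\,d\mu$ for some ergodic invariant probability measure $\mu$.
\end{lemma}

By the theorems of Birkhoff and Poincar\'e, this limit equals $\lim_n\frac1nS_n\psi(\omega)$ for some recurrent point $\omega\in\Omega$.

\section{Main Results}

\subsection{Comparison and construction of metrics}

The first lemma uses a second variable to move a pair of points, and lays copies of the pair end to end.

\begin{lemma}\label{lem:dom}
Let $U,Y,X\subset\mathbb R^d$ be convex bodies and let $h:U\times Y\to X$ be $C^1$. Let $\rho$ and $\sigma$ be metrics on $U$ and $X$ for which all maps $h(\cdot,y)$ are $1$-Lipschitz. Let $a\in U$, $b\in\inter Y$ and $z_0=h(a,b)$. Suppose that $\partial_xh(a,b)$ and $\partial_yh(a,b)$ are invertible, and that $\sigma(z_0,\cdot)$ is continuous on a neighbourhood of $z_0$. Then there are $c>0$ and a neighbourhood $V$ of $a$ in $U$ such that $\rho(x,u)\ge c|x-u|$ for all $x,u\in V$.
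\end{lemma}

\begin{proof}
Put $S=\partial_xh(a,b)$ and $s=1/\|S^{-1}\|$. By continuity and the implicit function theorem, we can choose a convex neighbourhood $V$ of $a$ in $U$, a neighbourhood $Y_0\subset Y$ of $b$, and a closed ball $B\subset X$ with centre $z_0$ and radius $2r$, so that:
\begin{itemize}
\item $\|\partial_xh-S\|\le s/2$ on $V\times Y_0$, and $\|S\|\diam V\le r/2$;
\item for all $x\in V$ and $z\in B$ there is $y\in Y_0$ with $h(x,y)=z$;
\item $\sigma(z_0,\cdot)$ is continuous on $B$.
\end{itemize}
Then $\sigma_0=\min\{\sigma(z_0,z):r\le|z-z_0|\le2r\}$ is positive.

Take $x\ne u$ in $V$ and put $e=S(u-x)$, so that $s|u-x|\le|e|\le r/2$. As long as $|z_t-z_0|<r$, choose $y_t\in Y_0$ with $h(x,y_t)=z_t$ and set $z_{t+1}=h(u,y_t)$. Then
$$
\sigma(z_t,z_{t+1})\le\rho(x,u),\qquad |z_{t+1}-z_t-e|\le\tfrac s2|u-x|\le\tfrac12|e|.
$$
Hence $|z_t-z_0|\ge t|e|/2$, and the construction stops at an index $T\le2r/|e|+1\le3r/|e|$. Each step is shorter than $r$, so $r\le|z_T-z_0|\le2r$. Therefore
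$$
\sigma_0\le\sigma(z_0,z_T)\le T\rho(x,u)\le\frac{3r}{s|u-x|}\,\rho(x,u),
$$
and we take $c=s\sigma_0/(3r)$.
\end{proof}

By a \emph{Finsler metric} on $A_j$ we mean the length metric of a family of norms $\|v\|_x$, $x\in A_j$, that is continuous in $(x,v)$. Since $A_j$ is compact and convex, such a metric is bi-Lipschitz equivalent to the Euclidean one, and hence complete.

\begin{lemma}\label{lem:build}
If $\theta_P<k<1$, then $F$ is a $(k,P)$-contraction for some Finsler metrics. If $F$ is affine, these can be induced by norms.
\end{lemma}

\begin{proof}
For $x\in A_j$ put
\begin{equation}\label{eq:norm}
\|v\|_x=\sup_w\frac{|Dw(x)v|}{k^{n(w)}P(w)},
\end{equation}
where $w$ runs over all words with domain $A_j$. The identity contributes $|v|$, and all words beyond a fixed length contribute at most $|v|$. The remaining words form finitely many families, each depending continuously on a compact set of frozen coordinates. Thus \eqref{eq:norm} is a continuous family of norms, independent of $x\in A_j$ if $F$ is affine. If $g$ has type $(i,j)$, restricting the supremum to words whose first factor is $g$ gives
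\begin{equation}\label{eq:inf}
\|Dg(x)v\|_{g(x)}\le kP_{ij}\|v\|_x.
\end{equation}
Integration along curves completes the proof.
\end{proof}

\subsection{One product and arbitrary complete metrics}

Throughout this subsection $F$ is regular. The continuity required in Lemma \ref{lem:dom} will be derived from completeness.

\begin{lemma}\label{lem:auto}
Let $\rho$ be any complete metric on a compact interval $I$. Let $h_1,\dots,h_s:I\to I$ be contractions both for $\rho$ and for the Euclidean metric. If $J\subset I$ satisfies $J\subset\bigcup_th_t(J)$, then $\rho$ is continuous on $J\times J$.
\end{lemma}

\begin{proof}
Let $\pi$ be given by Lemma \ref{lem:hutch} for $(I,\rho)$. The point $\pi(\omega)$ lies in all the sets $h_{\omega_1}\cdots h_{\omega_n}(I)$, whose Euclidean diameters tend to $0$ uniformly in $\omega$. So it is their only common point, and $\pi$ is also continuous for the Euclidean metric. Iterating $J\subset\bigcup_th_t(J)$ shows that every point of $J$ is of the form $\pi(\omega)$.

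Let $x_n\to x$ in $J$ and write $x_n=\pi(\omega^n)$. Every subsequence of $(\omega^n)$ has a further subsequence converging to some $\omega$. Euclidean continuity gives $\pi(\omega)=x$, and $\rho$-continuity gives $\rho(x_n,x)\to0$ along that subsequence. Hence $\rho(x_n,x)\to0$, and the claim follows from the triangle inequality.
\end{proof}

\begin{lemma}\label{lem:steer}
Suppose that every closed word has only one fixed point.
\begin{enumerate}[\normalfont (a)]
\item For every cycle $(w,p)$ we have $w^n\to p$ and $\frac1n\log|(w^n)'|\to\log|w'(p)|$ uniformly. If $w$ is increasing, then $w(x)-x$ has the sign of $p-x$.
\item For every $i$ there are compact intervals $Y$ and $J\subset A_i$, points $b\in\inter Y$ and $q\in\inter J$, and a $C^1$ map $h:A_i\times Y\to A_i$, such that the maps $h(\cdot,y)$ are closed words of a common length and
$$
0<\partial_xh\le\tfrac12,\qquad\partial_yh\ne0,\qquad h(q,Y)=J,\qquad h(A_i,b)\subset\inter J,\qquad q\in h(x,Y)\ \text{ for all }x\in A_i.
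$$
\end{enumerate}
The hypothesis holds, in particular, if all multipliers are less than $1$.
\end{lemma}

\begin{proof}
(a) Let $w$ be increasing. The function $w(x)-x$ is nonnegative at the left endpoint, nonpositive at the right endpoint, and zero only at $p$. This gives its sign. The orbits of the two endpoints converge monotonically to $p$ and enclose all other orbits, so $w^n\to p$ uniformly. If $w$ is decreasing, apply this to $w^2$. The statement about derivatives follows from the chain rule and the continuity of $\log|w'|$.

(b) By (R3) there is a closed word on $A_i$, and its square is increasing. Let the last factor of this square have type $(i,j)$. By (R2), choose $l\ne j$ with $(i,l)\in E$, and let the $l$-th frozen coordinate of that factor range over $Y=A_l$. We obtain closed words $W(\cdot,y)$ with $\partial_xW>0$ and $\partial_yW\ne0$.

The fixed point $p(y)$ of $W(\cdot,y)$ is continuous in $y$, because its graph is compact. It is injective, because each $W(x,\cdot)$ is. So it has a continuous, strictly monotone inverse $y(x)$ on the interval $p(Y)$, and $W(x,y(x))=x$. By the implicit function theorem, $y'=(1-\partial_xW)/\partial_yW$ in the interior of $p(Y)$. Choose an interior point $q$ with $y'(q)\ne0$ and put $b=y(q)\in\inter Y$. Then $\partial_xW(q,b)\ne1$, and the sign statement in (a) gives $\partial_xW(q,b)<1$.

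Put $v=W(\cdot,b)$ and $J=W(q,Y)$; then $q\in\inter J$. By (a), $v^n\to q$ and $(v^n)'\to0$ uniformly. The map $h(x,y)=W(v^n(x),y)$ therefore has the first four properties for large $n$. The values of $W(q,\cdot)$ at the endpoints of $Y$ lie strictly on opposite sides of $q$. For large $n$ the same is true of every $h(x,\cdot)$, which gives the last property.

Finally, if all multipliers are less than $1$, then for each closed word $w$ the function $w(x)-x$ has negative derivative at each of its zeros, so it has only one zero.
\end{proof}

\begin{lemma}\label{lem:nec}
If $F$ is a $(k,P)$-contraction for some complete metrics, then $\kappa_P\le k$.
\end{lemma}

\begin{proof}
By \eqref{eq:word}, closed words on $A_i$ are $\rho_i$-contractions, so Lemma \ref{lem:steer} applies. Fix $i$ and take $h,J,q,b$ from part (b). The maps $h(\cdot,y)$ are contractions both for $\rho_i$ and for the Euclidean metric. The open intervals $h(\inter J,y)$, $y\in Y$, cover $h(q,Y)=J$, so finitely many of them do. By Lemma \ref{lem:auto}, $\rho_i$ is continuous on $J\times J$. Since $h(A_i,b)\subset\inter J$, Lemma \ref{lem:dom} applies at every $a\in A_i$, with $\rho=\sigma=\rho_i$.

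Let $(w,p)$ be a cycle on $A_i$. Take $x\ne p$ and put $x_t=w^t(x)$. Then $x_t\ne p$ and $x_t\to p$, so $|x_{t+1}-p|/|x_t-p|\to|w'(p)|$, and hence $|x_t-p|^{1/t}\to|w'(p)|$. For large $t$, Lemma \ref{lem:dom} at $a=p$ gives
$$
c|x_t-p|\le\rho_i(x_t,p)\le\big(k^{n(w)}P(w)\big)^t\rho_i(x,p).
$$
Taking $t$-th roots, we obtain $|w'(p)|\le k^{n(w)}P(w)$.
\end{proof}

Next we show that cycles control all words. No uniform contraction is assumed beforehand.

\begin{lemma}\label{lem:cycles}
If $\kappa_P<1$, then $\theta_P\le\kappa_P$.
\end{lemma}

\begin{proof}
All multipliers are less than $1$, so Lemma \ref{lem:steer} applies. Put
\begin{equation}\label{eq:Q}
Q(w,x)=\frac{|w'(x)|}{\kappa_P^{\,n(w)}P(w)}.
\end{equation}
Then $Q(vw,x)=Q(v,w(x))Q(w,x)$, and $Q\le1$ on cycles. By (R1), $Q$ is bounded away from $0$ on words of bounded length.

\emph{Step 1: the reachable set.} Take $q\in A_1$ from Lemma \ref{lem:steer}(b). By that lemma and (R3), every point of every $A_j$ is sent to $q$ by a word of positive, uniformly bounded length. So any word $w$ with domain $A_1$ can be completed to a cycle $(vw,q)$ with $n(v)$ bounded. Hence there is a constant $C$ with
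\begin{equation}\label{eq:q}
Q(w,q)\le C\qquad\text{for all words $w$ with domain $A_1$.}
\end{equation}
Let $R$ be the set of points $w(q)$, $n(w)\ge1$, in the disjoint union of the $A_i$, and let $K$ be its closure. Then $R$ meets every $A_i$, and sections send points of $K$ to points of $K$. By (R1) and (R2), varying a frozen coordinate of the last factor of $w$ moves $w(q)$ over an interval whose length has a positive lower bound independent of $w$. Thus $R$ is a finite union of intervals, and $K\setminus R$ is finite.

\emph{Step 2: an extremal orbit.} Let $\Omega$ be the compact space of sequences $(i_t,z^t)_{t\ge0}$ with
$$
(i_{t+1},i_t)\in E,\qquad z^t\in A,\qquad z^{t+1}_{i_{t+1}}=F_{i_{t+1}}(z^t),
$$
and let $T$ be the shift. Given such a sequence, let $g_{t+1}$ be the section of type $(i_{t+1},i_t)$ frozen at $z^t$, and put $x_t=z^t_{i_t}$ and $w_n=g_n\cdots g_1$. Then $x_n=w_n(x_0)$. Every word, with any initial point, arises in this way. Lemma \ref{lem:erg}, applied to $\psi=\log Q(g_1,x_0)$, gives a recurrent sequence for which
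\begin{equation}\label{eq:extremal}
\tfrac1n\log Q(w_n,x_0)\longrightarrow\log(\theta_P/\kappa_P).
\end{equation}
By recurrence, there are $n_r\to\infty$ with $i_{n_r}=i_0$ and $x_{n_r}\to x_0$.

\emph{Step 3: the orbit lies in $K$.} It is enough to show that $x_0\in K$. Suppose not, and let $G$ be the component of $A_{i_0}\setminus K$ containing $x_0$. It is relatively open, so the orbit visits it infinitely often. Consider any two visits $x_s,x_t\in G$ with $s<t$, and the closed word $v=g_t\cdots g_{s+1}$, for which $v(x_s)=x_t$.

Suppose that $G=(a,a')$ with $a,a'\in K$. The points $v(a),v(a')$ belong to $K$ and lie on opposite sides of $x_t$. Hence $v([a,a'])\supset[a,a']$, which contradicts the uniform convergence of $v^n$ to a point.

Otherwise $G$ contains an endpoint of $A_{i_0}$. By symmetry we may assume that $G=[a_0,a)$, where $a=\min(K\cap A_{i_0})$. Then $v(a)\ge a>v(x_s)$, so $v$ is increasing. By Lemma \ref{lem:steer}(a) its fixed point is at least $a$, and therefore $x_t=v(x_s)>x_s$. Thus the visits to $G$ form a strictly increasing sequence starting at $x_0$. This contradicts $x_{n_r}\to x_0$.

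\emph{Step 4: conclusion.} Suppose that some $x_s$ lies in $R$, say $x_s=v(q)$. By \eqref{eq:q}, $Q(w,x_s)\le C/Q(v,q)$ for all words $w$ defined at $x_s$, so $Q(w_n,x_0)$ is bounded. If no $x_s$ lies in $R$, the orbit stays in the finite set $K\setminus R$. Then $x_{n_r}=x_0$ for large $r$, so $Q(w_{n_r},x_0)\le1$. In both cases the limit in \eqref{eq:extremal} is at most $0$.
\end{proof}

\begin{lemma}\label{lem:minimax}
If $\kappa(F)<1$, then $\kappa_P=\kappa(F)$ for some $P\in\mathcal P$.
\end{lemma}

\begin{proof}
Since $H\ge1$, all multipliers are less than $1$ and Lemma \ref{lem:steer} applies. To a cycle $(w,p)$ assign the point $(\nu,\lambda)\in\mathbb R^E\times\mathbb R$ with
$$
\nu_{ij}=\frac{n_{ij}(w)}{n(w)},\qquad\lambda=\frac{\log|w'(p)|}{n(w)}.
$$
Let $Z$ be the closure of the set of these points. It is compact by (R1).

We claim that $Z$ is convex. Take cycles $(w_1,p_1)$ and $(w_2,p_2)$ of lengths $l_1$ and $l_2$. By (R3) there are words $v_1,v_2$ such that $v_2w_2^{tl_1}v_1w_1^{tl_2}$ is closed for all $t\ge1$. This word and its fixed point form a cycle. By the uniform convergence in Lemma \ref{lem:steer}(a), the point assigned to it tends, as $t\to\infty$, to the midpoint of the points assigned to the two given cycles. So the closed set $Z$ is midpoint convex, hence convex.

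The function $\Phi(P;\nu,\lambda)=\lambda-\sum_E\nu_{ij}\log P_{ij}$ is convex in $P$ and linear in $(\nu,\lambda)$, and $\sup_Z\Phi(P;\cdot)=\log\kappa_P$. By \eqref{eq:gibbs}, $\inf_{\mathcal P}\Phi$ is continuous on $Z$, and at the point assigned to $(w,p)$ it equals $\frac1{n(w)}\log(|w'(p)|H(w))$. Lemma \ref{lem:sion} therefore gives $\inf_P\kappa_P=\kappa(F)$.

The function $P\mapsto\kappa_P$ is lower semicontinuous. Each $(i,j)\in E$ occurs in some cycle $(w,p)$, for which $P(w)\le P_{ij}$. Hence $\kappa_P\to\infty$ as $\min_EP_{ij}\to0$, and the infimum is attained.
\end{proof}

\begin{theorem}\label{th:one}
Let $F$ be regular. The following are equivalent:
\begin{enumerate}[\normalfont (I)]
\item $F$ is a contraction of type one for some complete metrics on the sets $A_1,\dots,A_N$, with no restriction on their topologies;
\item $F$ is a contraction of type one for metrics $\rho_i(x,u)=|\varphi_i(x)-\varphi_i(u)|$, where the $\varphi_i$ are polynomials with $\varphi_i'>0$ on $A_i$;
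\item $\kappa(F)<1$.
\end{enumerate}
If these conditions hold, then
\begin{enumerate}[\normalfont (i)]
\item every constant $k$ that occurs in {\normalfont(I)} satisfies $k\ge\kappa(F)$;
\item every $k\in(\kappa(F),1)$ occurs in {\normalfont(II)};
\item if the derivatives $\partial_jF_i$ are H\"older continuous, the constant $\kappa(F)$ itself is attained by metrics $|\varphi_i(x)-\varphi_i(u)|$ with $\varphi_i\in C^1$ and $\varphi_i'>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (II) implies (I). If (I) holds with constant $k$, then $F$ is a $(k,P)$-contraction for some $P$, and Lemma \ref{lem:nec} gives $\kappa(F)\le\kappa_P\le k$. This proves (III) and (i).

Assume (III) and take $P$ from Lemma \ref{lem:minimax}. By Lemma \ref{lem:cycles}, $\theta_P\le\kappa_P=\kappa(F)$. Let $\kappa(F)<k'<k<1$ and form the norms \eqref{eq:norm} with $k'$. The functions $\chi_j(x)=\|1\|_x$, $x\in A_j$, are continuous and positive. By \eqref{eq:inf},
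$$
\chi_i(g(x))\,|g'(x)|\le k'P_{ij}\,\chi_j(x)
$$
for all sections $g$ of type $(i,j)$. Polynomials sufficiently close to the $\chi_j$ in the uniform norm are positive on $A_j$ and satisfy the same inequalities with $k$ in place of $k'$. Taking their primitives as $\varphi_j$ proves (II) and (ii).

For (iii), let $\tau$ be a common H\"older exponent. Since $\theta_P<1$ and $P(w)\le1$, there are $C$ and $s<1$ with $\|Dw\|\le Cs^{n(w)}$ for all words. By (R1), the functions $\log|g'|$ are $\tau$-H\"older with a common constant $C_1$. The chain rule gives, for every word,
\begin{equation}\label{eq:dist}
\big|\log|w'(x)|-\log|w'(u)|\big|\le C_1\sum_{t\ge0}\big(Cs^t|x-u|\big)^\tau=C_2|x-u|^\tau.
\end{equation}
Let $Q$ be as in \eqref{eq:Q}. Every word $w$ can be completed to a cycle $(vw,p)$ with $n(v)\le N$, and then $Q(w,p)\le1/Q(v,w(p))$ is bounded independently of $w$. By \eqref{eq:dist}, the functions $\chi_j=\sup_wQ(w,\cdot)\ge1$ are finite and their logarithms are H\"older continuous. They are given by \eqref{eq:norm} with $k=\kappa(F)$, so \eqref{eq:inf} holds with this constant. We again take their primitives.
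\end{proof}

For $N=2$, condition (II) says that once the outputs are measured as $\varphi_1(x)$ and $\varphi_2(y)$, the market satisfies \eqref{eq:source} in the ordinary real line.

\subsection{Several products}

Now $d$ is arbitrary, and the responses need not be monotone. In place of periodic points we use interpolation between a map and its second derivative, as in Landau's inequality.

\begin{lemma}\label{lem:interp}
Let $F$ be $C^2$, let $k\in(0,1)$ and let $P\in\mathcal P$. If there is a constant $C$ such that $\diam w(A_j)\le Ck^{n(w)}P(w)$ for all $j$ and all words $w$ with domain $A_j$, then $\theta_P\le k$.
\end{lemma}

\begin{proof}
Let $w=g_n\cdots g_1$ have domain $A_j$, with $n\ge1$. Below, $C$ denotes constants independent of $w$ and $\varepsilon$. For $x,u\in A_j$ and $0<\varepsilon\le1$, Taylor's formula for $w(x+\varepsilon(u-x))$ gives
$$
|Dw(x)(u-x)|\le\varepsilon^{-1}\diam w(A_j)+\tfrac\varepsilon2\|D^2w\|(\diam A_j)^2.
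$$
Apply this to two points $u$ and subtract. Since $A_j-A_j$ contains a ball about $0$, we obtain
\begin{equation}\label{eq:landau}
\|Dw\|\le C\big(\varepsilon^{-1}k^nP(w)+\varepsilon\|D^2w\|\big).
\end{equation}
The second derivatives of the sections are uniformly bounded, so the chain rule gives
\begin{equation}\label{eq:second}
\|D^2w\|\le C\sum_{t=1}^n\|D(g_n\cdots g_{t+1})\|\,\|D(g_{t-1}\cdots g_1)\|^2.
\end{equation}

We first show that the derivatives of all words are uniformly bounded. Put $\theta_0=\lim_n\sup_{n(w)=n}\|Dw\|^{1/n}$ and take $s>\max\{\theta_0,1\}$. Then $\|Dv\|\le Cs^{n(v)}$ for all words $v$, so $\|D^2w\|\le Cns^{2n}$ by \eqref{eq:second}. With $\varepsilon=(\sqrt k/s)^n$ and $P(w)\le1$, inequality \eqref{eq:landau} yields $\|Dw\|\le Cn(\sqrt k\,s)^n$. Thus $\theta_0\le\sqrt k\max\{\theta_0,1\}$. This forces $\theta_0<1$, and hence $\sup_v\|Dv\|<\infty$.

We may therefore drop the square in \eqref{eq:second}. Take $s>\max\{\theta_P,k\}$. Then $\|Dv\|\le Cs^{n(v)}P(v)$ for all words $v$. Since $\min_EP_{ij}>0$, it follows that $\|D^2w\|\le Cns^nP(w)$. With $\varepsilon=(k/s)^{n/2}$, inequality \eqref{eq:landau} yields $\|Dw\|\le Cn(ks)^{n/2}P(w)$. Thus $\theta_P^2\le k\max\{\theta_P,k\}$, and so $\theta_P\le k$.
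\end{proof}

\begin{theorem}\label{th:several}
Let $F$ be nondegenerate and of class $C^2$. The following are equivalent:
\begin{enumerate}[\normalfont (I)]
\item $F$ is a contraction of type one for some metrics generating the usual topologies of $A_1,\dots,A_N$;
\item $F$ is a contraction of type one for some Finsler metrics;
\item $\theta(F)<1$.
\end{enumerate}
If these conditions hold, the infimum of the constants is $\theta(F)$, both in {\normalfont(I)} and in {\normalfont(II)}. If $F$ is affine, norms suffice in {\normalfont(II)}.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:build}, (III) implies (II) with any constant in $(\theta(F),1)$, and with norms in the affine case. Clearly (II) implies (I). It remains to show that if $F$ is a $(k,P)$-contraction for metrics as in (I), then $\theta_P\le k$.

Fix $j$ and $a\in A_j$, and take $i,l,z$ from the definition of nondegeneracy. Invertibility is an open condition, so we may assume that $z_l\in\inter A_l$. Apply Lemma \ref{lem:dom} to $F_i$ as a function of its $j$-th and $l$-th variables, with the others frozen at $z$, and with $\rho=\rho_j$, $\sigma=\rho_i$. It shows that $\rho_j(x,u)/|x-u|$ is bounded away from $0$ for distinct $x,u$ near $a$. Off the diagonal this quotient is continuous and positive. By compactness there is $c>0$ such that $\rho_j(x,u)\ge c|x-u|$ for all $j$ and all $x,u\in A_j$.

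The metrics are bounded, so \eqref{eq:word} now gives $\diam w(A_j)\le Ck^{n(w)}P(w)$. Lemma \ref{lem:interp} completes the proof.
\end{proof}

\section{Duopoly Markets}

In Cournot's model each firm plays its best reply, $b_1(y)$ or $b_2(x)$, to the rival's last output. A standard way to account for costly changes of output \cite{BCKS} is to let each firm move only a fraction $\lambda\in(0,1]$ of the way:
\begin{equation}\label{eq:inertia}
F^\lambda(x,y)=\big((1-\lambda)x+\lambda b_1(y),\ (1-\lambda)y+\lambda b_2(x)\big).
\end{equation}
We assume that $d=1$ and that $b_1:A_2\to A_1$ and $b_2:A_1\to A_2$ are $C^1$ with negative derivatives. Then $F^\lambda$ is regular exactly when $\lambda<1$. In a duopoly, it is thus the dependence on a firm's own output, as in the model of \cite{DKRZ}, that brings Theorem \ref{th:one} into force.

Three short cycles can be enough to exclude all complete metrics at once.

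\begin{corollary}\label{cor:test}
Let $F$ be a regular duopoly. Let $\mu_1$ and $\mu_2$ be multipliers of cycles of length one on $A_1$ and $A_2$, and let $\mu$ be the multiplier of a cycle $A_1\to A_2\to A_1$ of length two. If $F$ is a contraction of type one with constant $k$ for some complete metrics, then
$$
k\ge\frac{\mu_1+\mu_2}2+\sqrt{\frac{(\mu_1-\mu_2)^2}4+\mu}.
$$
\end{corollary}

\begin{proof}
By Lemma \ref{lem:nec}, for some $P\in\mathcal P$ we have $\mu_1\le kP_{11}$, $\mu_2\le kP_{22}$ and $\mu\le k^2P_{12}P_{21}$. Hence $k-\mu_1\ge kP_{21}>0$, $k-\mu_2\ge kP_{12}>0$, and $(k-\mu_1)(k-\mu_2)\ge\mu$.
\end{proof}

\section{Applications of the Main Results}

\subsection{The linear case}

Let $\spr$ denote the spectral radius, and let $|DF|$ be the matrix $(|\partial_jF_i|)$.

\begin{corollary}\label{cor:linear}
If a regular map $F$ is a contraction of type one with constant $k$ for some complete metrics, then $k\ge\spr|DF(\xi)|$ at the equilibrium $\xi$. A regular affine map is such a contraction if and only if $\spr|DF|<1$, and then $\spr|DF|$ is the least constant.
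\end{corollary}

\begin{proof}
Let $k'\in(k,1)$ and take $\varphi_i$ from Theorem \ref{th:one}(ii) for $k'$. The nonnegative matrix with entries $\varphi_i'(\xi_i)|\partial_jF_i(\xi)|/\varphi_j'(\xi_j)$ is similar to $|DF(\xi)|$ and has column sums at most $k'$. This proves the first claim. In the affine case, (R3) and the Perron--Frobenius theorem give $c_i>0$ with $\sum_ic_i|\partial_jF_i|=c_j\spr|DF|$. The metrics $c_i|x-u|$ attain the bound.
\end{proof}

Consider the responses $F_1=80-\frac x2-\frac y8$ and $F_2=70-\frac x3-\frac y6$ of \cite{DKRZ} on $[0,80]\times[0,70]$. The Euclidean metrics give $k=5/6$. The least constant over all complete metrics is $(4+\sqrt{10})/12\approx0.597$.

The Cournot example of \cite{DKRZ} has $b_1(y)=(90-y)/2$ and $b_2(x)=(100-x)/2$ on $[0,100]\times[0,90]$. For $\lambda=1$ and any $s\ge1$, the changes of units $\varphi_i(t)=(t-\xi_i)|t-\xi_i|^{s-1}$ give the constant $2^{-s}$, so the infimum of the constants is $0$. For $\lambda<1$ the least constant is $1-\lambda/2>1/2$, by Corollary \ref{cor:linear}. Arbitrarily small inertia thus removes the freedom found in the classical converses. In particular, (R2) cannot be omitted from Theorem \ref{th:one}.

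\subsection{A nonlinear case: slow adjustment to the best reply}

\begin{corollary}\label{cor:slow}
In the model \eqref{eq:inertia}, put $L_i=\max|b_i'|$. If $L_1L_2<1$, then every $F^\lambda$ is a contraction of type one for some complete metrics. If $L_1L_2>1$, then for all sufficiently small $\lambda$ there are no such metrics.
\end{corollary}

\begin{proof}
If $L_1L_2<1$, the metrics $\sqrt{L_2}\,|x-u|$ on $A_1$ and $\sqrt{L_1}\,|y-v|$ on $A_2$ give the constant $1-\lambda+\lambda\sqrt{L_1L_2}$.

If $L_1L_2>1$, choose interior points $x\in A_1$ and $y\in A_2$ with $b_1'(y)b_2'(x)>1$. For small $\lambda$,
$$
\bar x=\frac{x-\lambda b_1(y)}{1-\lambda}\in A_1,\qquad\bar y=\frac{y-\lambda b_2(x)}{1-\lambda}\in A_2.
$$
The section $F_2^\lambda(\cdot,\bar y)$ sends $x$ to $y$, and $F_1^\lambda(\bar x,\cdot)$ sends $y$ back to $x$. This cycle has multiplier $\mu>\lambda^2$. All cycles of length one have multiplier $1-\lambda$. Corollary \ref{cor:test} would give $k\ge1-\lambda+\sqrt\mu>1$.
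\end{proof}

For example, let $A_1=A_2=[0,1]$, $b_1(y)=e^{-3y}$ and $b_2(x)=1-x/2$, so that $L_1L_2=3/2$. Since $0<(b_1\circ b_2)'\le\frac32e^{-3/2}<1$, the equilibrium is unique. Every $F^\lambda$ preserves the order in which $(x,y)\preceq(u,v)$ means $x\le u$ and $y\ge v$. The orbits of the corners $(0,1)$ and $(1,0)$ are monotone, converge to the equilibrium, and enclose all other orbits. So the market is globally stable for every $\lambda$.

For $\lambda=1$, the set $\mathcal P$ has a single element $P$, and $\theta_P<1$. Lemma \ref{lem:build} provides Finsler metrics for $F^1$. The Lipschitz constants of $F^\lambda$ in these metrics are continuous in $\lambda$, so $F^\lambda$ is a contraction of type one for $\lambda$ near $1$. Multiples of the Euclidean metrics would not suffice, because $L_1L_2>1$. For small $\lambda$, Corollary \ref{cor:slow} excludes all complete metrics.

\subsection{A Banach contraction that is never of type one}

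In \cite{KZZ}, condition \eqref{eq:source} is weakened so as to include all Banach contractions for the sum metric. We show that this gain cannot be reproduced by changing the metrics. On $[0,1]^2$ let
$$
F_1(x,y)=\frac78-\frac38(x+y)+\frac{\sin4\pi(x-y)}{16\pi},\qquad F_2(x,y)=F_1(y,x).
$$
Then $F$ maps the square into itself. With $c=\cos4\pi(x-y)$,
$$
DF=-\frac18\begin{pmatrix}3-2c&3+2c\\3+2c&3-2c\end{pmatrix}.
$$
So $F$ is regular, and it is a Banach contraction with constant $3/4$ in every $\ell_p$ norm, $1\le p\le\infty$.

We have $F_1(\frac{31}{56},\frac{17}{56})=\frac{31}{56}$, and $c=-1$ at this point. By symmetry, we get cycles of length one with $\mu_1=\mu_2=5/8$. At the equilibrium $(\frac12,\frac12)$ we have $c=1$, which gives a cycle of length two with $\mu=25/64$. Corollary \ref{cor:test} would require $k\ge5/4$. Hence $F$ is not a contraction of type one for any pair of complete metrics on $[0,1]$.

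\subsection{Conclusion}

For regular markets, the number $\kappa(F)$ decides whether the coupled fixed point theorem applies for some complete metrics, and it is the infimum of the constants when it does. Cycles then give lower bounds for $\kappa(F)$, polynomial changes of units give upper bounds, and both can be made arbitrarily accurate. The result for several products is less complete: it assumes that the metrics generate the usual topology, and we do not know a criterion without that assumption. Throughout, the contraction condition has been imposed on the whole product of the production sets. Smaller invariant domains, and the contractions of type two from \cite{DKRZ}, are not treated here.

\end{document}
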